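# STRIDE: Secure Multi-Party Logistic Regression with Communication Polylogarithmic in the Number of Iterations for Bounded-Norm Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Coded protocols such as SCALR and PICO let $N$ users train a logistic regression model with information-theoretic privacy. They communicate at each of the $J$ gradient descent iterations, and the number of colluders they tolerate falls with the degree of the polynomial that replaces the sigmoid. We present STRIDE, which releases the $J$-th iterate for the true sigmoid to within any $\epsilon>0$ without performing the $J$ iterations. We assume honest-but-curious users, feature vectors of norm at most 1, zero initialization, a learning rate of at most 4, and a public bound $R\ge1$ on the norm of the $J$-th iterate. Given the released model, STRIDE is perfectly private against $T$ colluders, with $S$ dropouts per round, whenever $N\ge 2T+S+1$. Suppose further that $T/(N-S)$ is bounded away from $1/2$ and that each user has $D\ge N$ samples with $d$ features. Then each user communicates $\tilde O(Dd+(D+d)\min\{\sqrt{RJ},Rd\})$ bits, preprocessing included, where $\tilde O$ hides factors polynomial in $\log(NDdJ/\epsilon)$ and $N/(N-S)$. For bounded $R$ this is polylogarithmic in $J$, whereas the earlier protocols need $O(Dd+dJ)$ field symbols. The choice $R=3\sqrt J$ is valid for every dataset and gives $\tilde O(Dd+(D+d)J^{3/4})$. The main tool is a bound on all higher-order differences of the iterates, proved by inserting gradient steps of complex length.

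***Index Terms*—** Privacy-preserving learning, coded computing, logistic regression, communication complexity.

## I. Introduction

Data owners often want a model fitted to the union of their records, but cannot show these records to one another. Coded computing offers a solution that withstands computationally unbounded adversaries. In Lagrange coding [2], $K$ data blocks and $T$ random blocks are placed on one polynomial, and each of $N$ users works with a single evaluation of it. Any $T$ users learn nothing, and each handles only a $1/K$ fraction of the data.

COPML [3] applied this idea to logistic regression, with communication quadratic in $N$. SCALR, due to Lu, Sami and Güler [1], made the online communication linear. With $D$ samples and $d$ features per user, it runs $J$ iterations while each user broadcasts $O(Dd+dJ)$ field symbols. PICO [4] brings the offline communication down to the same order. All three replace the sigmoid by a polynomial of degree $r$. To tolerate $S$ dropouts, they require

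$$N-S\ge(2r+1)(K+T-1)+1. \tag{1}$$

Two costs remain. Every iteration needs fresh messages, so traffic and latency grow linearly in $J$. Also, by (1), a more faithful sigmoid means fewer tolerated colluders, and their number never reaches $N/3$.

We address both costs with STRIDE. Its starting point is that the users need only the last iterate. We show that on a long stretch of training, the iterates are determined to high accuracy by polylogarithmically many of them. The users solve for these few iterates in coded form and jump to the end of the stretch.

Our results assume honest-but-curious users, features of norm at most 1, zero initialization and a learning rate of at most 4. Accuracy also needs a public bound $R$ on the norm of the $J$-th iterate. The contributions are as follows.

- We compute the $J$-th iterate for the true sigmoid to accuracy $\epsilon$, with perfect privacy given the released model. The recovery threshold is $2(K+T-1)+1$ at every accuracy.
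- For bounded $R$, the communication and the number of rounds are polylogarithmic in $J$. For $K=\Theta(N)$ and $D\ge N$, each user exchanges $\tilde O(Dd+d\min\{\sqrt J,d\})$ bits in total, without a broadcast channel.
- Without any information on the norm of the model, the dependence on $J$ still drops from $J$ to $J^{3/4}$, at the price of a term $DJ^{3/4}$.

The gains are asymptotic. The hidden logarithmic factors are large, and we report no experiments.

## II. Related Work

*Secure multi-party computing.* Our coded operations are built from known tools: packed secret sharing [5], randomness extraction and opening to a single party [6], and bit decomposition with bitwise-shared masks [7]. Packing gives low overhead for general circuits [8] and has recently been applied to inference [9]. Running all $J$ iterations with such tools already attains our recovery threshold, at a per-user cost of $\tilde O(Dd+(D+d)J)$ for $K=\Theta(N)$ and $D\ge N$. What is new here is that the threshold comes together with a sublinear dependence on $J$. The use of random rounding to hide approximation errors follows [10].

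*Faster optimizers.* Private Newton-type methods [11], [12] use few iterations to approach a minimizer of the loss. This is a different output. On separable data there is no minimizer, and the trained model depends on the stopping time [13]. We keep the gradient descent iterate that [1], [3], [4] aim at.

*Fast trajectory computation.* The closest algorithm is the collocation method of Lee, Song and Vempala [14]. It solves a differential equation with polylogarithmically many evaluations over a time horizon of order $1/L$, where $L$ is the Lipschitz constant. For us that horizon amounts to a constant number of iterations. To go further, we treat the linear part exactly, as in exponential integrators [15], and use a geometrically graded mesh, as in [16]. The stability of the logistic Hessian is due to Bach [17]. Lemma 5 is a discrete counterpart of the parameter trick used to prove time analyticity for parabolic equations [18]. The Chebyshev approximation of matrix powers is taken from [19].

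## III. System Model

User $i\in[N]$ holds a set $\mathcal D_i$ of $D$ feature vectors with labels $\mathcal Y_i$. The $M=ND$ feature vectors $x_j$ form the rows of $X\in\mathbb R^{M\times d}$, and $y\in\{0,1\}^M$ lists the labels. With $g(z)=1/(1+e^{-z})$, the loss and the gradient descent map are

$$\mathcal F(w)=\frac1M\sum_{j}\big(\ln(1+e^{x_j^\top w})-y_jx_j^\top w\big),\qquad \Phi(w)=w-\frac{\eta}{M}X^\top(g(Xw)-y). \tag{2}$$

The iterates are $w^{(t+1)}=\Phi(w^{(t)})$. Norms are Euclidean or spectral. Throughout, we assume

$$\|x_j\|\le1,\qquad 0<\eta\le4,\qquad w^{(0)}=0. \tag{3}$$

Since $0\preceq\nabla^2\mathcal F\preceq I/4$, this is the usual range of learning rates.

The users agree on an accuracy $\epsilon\in(0,1)$ and a number $R\in[1,3\sqrt J]$. We say that *the norm bound holds* if $\|w^{(J)}\|\le R$. The notation $\tilde O$ hides factors polynomial in $\log(NDdJ/\epsilon)$ and $N/(N-S)$.

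*Remark 1:* By Lemma 2, the norm bound always holds for $R=3\sqrt J$. It holds for $R\ge2\|w^*\|$ if $\mathcal F$ has a minimizer $w^*$. It holds for $R\ge3+2\mu^{-1}\ln J$ if the data are separable with margin $\mu$.

### A. Threat Model

The users communicate in synchronous rounds over private point-to-point links. A coalition $\mathcal T$ of at most $T\ge1$ users follows the protocol and pools its information. We write $\mathcal H=[N]\setminus\mathcal T$.

As in [1], all users take part in the initial dataset encoding. In every later round, up to $S$ users are silent and send nothing. The silent sets are arbitrary but independent of the data and the coins. A user that resumes can read the messages it missed, and a user may also remain silent forever. Active users send at least one bit to everyone, so all users know who was silent.

### B. Information-Theoretic Privacy

Let $\widehat w$ be the released model, and let $\mathcal M_{\mathcal T}$ consist of the coins and messages of the coalition. The privacy condition of [1] is

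$$I\big(\{\mathcal D_i,\mathcal Y_i\}_{i\in\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\{\mathcal D_i,\mathcal Y_i\}_{i\in\mathcal T},\widehat w\big)=0. \tag{4}$$

### C. Main Problem

If $g$ were affine, the $J$ iterations would be a matrix power, and repeated squaring would compute it in $O(\log J)$ products. For the sigmoid, the Hessian changes along the trajectory and this shortcut is unavailable. We ask whether $w^{(J)}$ can nevertheless be computed to high accuracy, under (4), with communication sublinear in $J$.

## IV. The STRIDE Framework

Choose an integer $K\ge1$ with

$$N-S\ge2(K+T-1)+1, \tag{5}$$

and put $m=N\lceil D/K\rceil$. A precision $b=\tilde O(1)$ is fixed in Appendix C. Let $q$ be a prime with $2^{10b}<q<2^{10b+1}$, and let $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F_q$ be distinct.

An *encoding* $[a]$ of $a\in\mathbb F_q^K$ is a polynomial of degree at most $K+T-1$ with value $a_l$ at $\beta_l$. The $a_l$ are its *slots*, and user $i$ holds its value at $\alpha_i$. A *random encoding* of $a$ is uniform among these polynomials. We use four operations.

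- **(P)** Evaluate, slot by slot, a public polynomial of degree at most two in any number of stored encodings. Store either the result or the sum of its slots, repeated in every slot. Degree three is allowed if $N-S\ge3(K+T-1)+1$.
- **(F)** Evaluate, slot by slot, a function $\mathbb F_q^2\to\mathbb F_q$ that has a Boolean circuit of size $\tilde O(1)$.
- **(Z)** Store a secret uniform field element, repeated in every slot.
- **(O)** Reveal a value that is repeated in every slot.

*Lemma 1:* Under (5), a batch of $n\le 2^{\tilde O(1)}$ parallel operations can be performed exactly in $\tilde O(1)$ rounds, with each user sending and receiving $\tilde O(n+N)$ bits.

The proof is in Appendix A. Real numbers are stored as integers at scale $2^b$. We use (F) to rescale after products and to evaluate $g$ and $g'$ to within $2^{-b}$, which takes circuits of size polynomial in $b$.

**Stage 1: Dataset Encoding.** Each user rounds its data and splits its samples into groups of $K$, padding with zero rows. For each group, it distributes a random encoding of each feature and of the label. A vector indexed by the samples thus occupies $m$ encodings. Each entry of a model vector or of a $d\times d$ matrix occupies one encoding, repeated in every slot.

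Multiplication by $X$, or an entrywise operation on sample vectors, then takes $O(m)$ operations. Multiplication by $X^\top$ takes $O(d)$ operations, and a product of two $d\times d$ matrices takes $O(d^2)$.

**Stage 2: Jump Schedule.** Let $k$ be the least positive integer for which

$$\rho=\frac1{8k(2+\ln J)},\qquad \delta=5kJ^{3/2}2^{-k}\qquad\text{satisfy}\qquad J^2\delta\le\min\Big\{\frac\rho8,\frac{\epsilon^2}{8d}\Big\}. \tag{6}$$

Then $\log_2J\le k=O(\log(2dJ/\epsilon))$. Starting from $t_0=0$ and stopping at $J$, define

$$\ell_i=\min\Big\{J-t_i,\ \max\Big\{1,\Big\lfloor\frac{\rho t_i}{16R}\Big\rfloor\Big\}\Big\},\qquad t_{i+1}=t_i+\ell_i. \tag{7}$$

The schedule is public. The users maintain an encoded approximation $\widetilde w_i$ of $w^{(t_i)}$, starting from $\widetilde w_0=0$. If $\ell_i=1$, they take one gradient step. Otherwise they run Stage 3.

**Stage 3: Jump Computing.** Write $w=\widetilde w_i$ and $\ell=\ell_i$. Define

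$$A=\sqrt{\eta/M}\,\operatorname{diag}(g'(Xw))^{1/2}X,\qquad B=I-A^\top A,\qquad f(u)=\Phi(w+u)-w-Bu. \tag{8}$$

Here $\|A\|\le1$ and $0\preceq B\preceq I$. The matrix $A$ is used only in the analysis. The displacements $u_t=\Phi^t(w)-w$ satisfy

$$u_{t+1}=Bu_t+f(u_t),\qquad u_t=\sum_{\tau<t}B^{t-1-\tau}f(u_\tau). \tag{9}$$

We replace the sequence $f(u_\tau)$ by an interpolant on a few public nodes.

*(Nodes)* Split $\{0,\dots,\ell-1\}$ into consecutive intervals. The interval starting at $a$ has $\max\{1,\lfloor a/(400k)\rfloor\}$ elements, except that the last one is cut off at $\ell-1$. There are $O(k\log\ell)$ intervals. In an interval with at most $k$ elements, every element is a node. In any other interval, choose $k$ of its elements as nodes. Let $\pi_p$ be the Lagrange basis polynomial of node $p$ on its interval, extended by zero outside that interval.

As long as $|\pi_p(\tau)|>2$ for some integer $\tau$, replace $p$ by $\tau$. This multiplies the absolute Vandermonde determinant of the nodes by $|\pi_p(\tau)|$, so the process stops after at most $k^2\log_2\ell$ exchanges per interval. At the end, $\sum_p|\pi_p(\tau)|\le2k$ for every $\tau$. Let $\mathcal P$ consist of all nodes and the point $\ell$, and put $\pi_\ell=0$. Then $|\mathcal P|=\tilde O(1)$.

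*(Iteration)* For $U=(U_p)_{p\in\mathcal P}$ and $t\in\mathcal P$, define

$$\mathcal G(U)_t=\sum_{p\in\mathcal P}Q_{t,p}f(U_p),\qquad Q_{t,p}=\sum_{\tau<t}\pi_p(\tau)B^{t-1-\tau}. \tag{10}$$

The users start from $U=0$, apply $\mathcal G$ a total of $k$ times, and set $\widetilde w_{i+1}=w+U_\ell$. They evaluate $\mathcal G$ by one of two methods.

*(Method I)* Let $\mathsf T_j$ be the Chebyshev polynomials. For $0\le n\le\ell$, the function $x^n$ is within $2e^{-h^2/(2\ell)}$ on $[-1,1]$ of an explicit combination of $\mathsf T_0,\dots,\mathsf T_h$ whose coefficients are nonnegative and sum to at most one [19, Eq. (3) and Theorem 3.2]. Substituting this in (10) replaces each $Q_{t,p}$ by a public combination of $\mathsf T_0(B),\dots,\mathsf T_h(B)$.

The users take $h=O(\sqrt{k\ell})$, compute the vectors $\mathsf T_j(B)f(U_p)$ by the three-term recurrence, and combine them. Each product with $B$ is computed as $Bv=v-\frac\eta MX^\top\operatorname{diag}(g'(Xw))Xv$.

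*(Method II)* The users form $B$. The matrices $G_{n,j}=\sum_{\tau<n}\tau^jB^{n-1-\tau}$, for $0\le j<k$, satisfy $G_{1,0}=I$, $G_{1,j}=0$ for $j\ge1$, and

$$G_{n+n',j}=B^{n'}G_{n,j}+\sum_{l\le j}\binom jl n^{j-l}G_{n',l}. \tag{11}$$

So $B^n$ and $G_{n,j}$ are obtained in $O(\log\ell)$ layers for any $n\le\ell$.

Let the interval of $p$ start at $a$ and have $n'$ elements, and write $\pi_p(a+\tau)=\sum_jc_j\tau^j$ on it. If $t\le a$, then $Q_{t,p}=0$. Otherwise $Q_{t,p}=B^{t-a-n}\sum_jc_jG_{n,j}$ with $n=\min\{n',t-a\}$.

**Stage 4: Model Release.** Let $\widetilde w$ be the last approximation, and let $\xi$ be the power of two in $(\epsilon/(4\sqrt d),\epsilon/(2\sqrt d)]$. For $z\in\{0,\dots,q-1\}^d$, define the random rounding

$$\operatorname{Rnd}(v,z)_j=\xi\big\lfloor v_j/\xi+z_j/q\big\rfloor. \tag{12}$$

The users draw a secret uniform $z$ by (Z), compute $\widehat w=\operatorname{Rnd}(\widetilde w,z)$ by (F), and reveal it by (O).

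## V. Theoretical Analysis

All statements assume (3), (5) and the threat model of Section III-A.

### A. Privacy and Accuracy

*Theorem 1 (Information-theoretic privacy):* For every coalition with $|\mathcal T|\le T$, the view $\mathcal M_{\mathcal T}$ can be simulated exactly from the coalition's data and $\widehat w$. Hence (4) holds for every distribution of the data, whether or not the norm bound holds.

*Proof:* See Appendix B. □

*Theorem 2 (Accuracy):* If the norm bound holds, then $\|\widehat w-w^{(J)}\|\le\epsilon$ with probability one. Moreover, $\widehat w=\operatorname{Rnd}(w^{(J)},z)$ with probability at least $1-\epsilon$.

*Proof:* See Appendix C. □

Together, the theorems show that the approximation errors leak almost nothing. Under the norm bound, the coalition's view can be simulated, to within total variation distance $\epsilon$, from its data and a random rounding of the exact iterate.

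### B. Communication Complexity

*Theorem 3 (Communication complexity):* Counting all bits sent and received, preprocessing included, STRIDE has the following costs per user.

1. With Method I: $\tilde O(md+(m+d)\sqrt{RJ})$ bits in $\tilde O(\sqrt{RJ})$ rounds.
2. With Method II: $\tilde O(R(m+d)d)$ bits in $\tilde O(R)$ rounds.
3. With Method II, if $N-S\ge3(K+T-1)+1$: $\tilde O(md+R(m+d^2))$ bits in $\tilde O(R)$ rounds.

*Proof:* Stage 1 costs $\tilde O(md)$ bits, and Stage 4 costs $\tilde O(d+N)$. Since $m\ge N$, the additive term of Lemma 1 is $\tilde O(m)$ per batch.

Once $t_i\ge32R/\rho$, every step of (7) but the last multiplies $t_i$ by at least $1+\rho/(32R)$. The schedule therefore has $\tilde O(R)$ steps. Their lengths sum to $J$, so Cauchy–Schwarz gives $\sum_i\sqrt{\ell_i}=\tilde O(\sqrt{RJ})$.

A gradient step, an evaluation of $f$, or a product $Bv$ costs $\tilde O(m+d)$ bits and $\tilde O(1)$ rounds. With Method I, a jump uses $\tilde O(\sqrt\ell)$ of these and $\tilde O(d)$ further operations. This proves 1).

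With Method II, forming $\operatorname{diag}(g'(Xw))X$ takes $O(md)$ operations, and forming $B$ from it takes $O(d^2)$. The rest of the jump takes $\tilde O(m+d^2)$ operations in $\tilde O(1)$ batches. This proves 2).

Under the hypothesis of 3), each entry of $X^\top\operatorname{diag}(g'(Xw))X$ is a single operation (P) of degree three. Then $B$ takes only $O(m+d^2)$ operations, which proves 3). □

*Corollary 1:* Let $D\ge N$ and $T\le(\frac12-c)(N-S)$ for a constant $c>0$. With $K=\lfloor(N-S+1)/2\rfloor-T$, the per-user communication is

$$\tilde O\big(Dd+(D+d)\min\{\sqrt{RJ},Rd\}\big)\le\tilde O\big(RDd+d\min\{\sqrt{RJ},Rd\}\big). \tag{13}$$

For $R=O(1)$ this is $\tilde O(Dd+d\min\{\sqrt J,d\})$. For the always valid choice $R=3\sqrt J$, it is at most $\tilde O(Dd+(D+d)J^{3/4})$.

*Proof:* Here $K\ge c(N-S)$, so $m=\tilde O(D)$. Use the cheaper of the two methods. □

### C. Recovery Threshold

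The recovery threshold is $2(K+T-1)+1$, regardless of $\epsilon$, $R$ and $J$. With $K=1$, the condition becomes $N>2T+S$. This is the exact condition for perfectly secure computation of general functions with $T$ passive and $S$ crashing parties [20]. We do not claim that it is necessary for this particular function.

### D. Relation to SCALR and PICO

Table I compares the protocols.

**Table I.** Per-user costs for $K=\Theta(N)$ and $D\ge N$. STRIDE's accuracy requires the norm bound.

| | Link function | Recovery threshold | Communication | Rounds |
|---|---|---|---|---|
| SCALR [1] | degree $r$ | $(2r+1)(K+T-1)+1$ | $O(Dd+dJ)$ symbols online, $O(Dd+NdJ)$ offline | $\Theta(J)$ |
| PICO [4] | degree $r$ | $(2r+1)(K+T-1)+1$ | $O(Dd+dJ)$ symbols | $\Theta(J)$ |
| STRIDE, I | sigmoid | $2(K+T-1)+1$ | $\tilde O(Dd+(D+d)\sqrt{RJ})$ bits | $\tilde O(\sqrt{RJ})$ |
| STRIDE, II | sigmoid | $2(K+T-1)+1$ | $\tilde O(R(D+d)d)$ bits | $\tilde O(R)$ |

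For $D\ge N$, Corollary 1 applies with $c=1/6$ whenever (1) can be met.

The factor $R$ in the term $RDd$ of (13) is also present in SCALR, through $r$. Suppose that a polynomial of degree $r$ is within $0.1$ of $g$ on $[-R,R]$, with $R\ge2$. It is bounded by $1.1$ there, and it has slope at least $0.13$ somewhere in $[-1,1]$. Bernstein's inequality gives $0.13\le1.1r/\sqrt{R^2-1}$, so $r\ge R/10$. By (1), each user then receives a coded dataset of $NDd/K\ge(2r+1)Dd$ symbols, and its total traffic is $\Omega(RDd+dJ)$. At this level of approximation, (13) is therefore never larger, up to the hidden factors.

The outputs differ in kind. The privacy proof in [1] treats the polynomial recursion in exact integer arithmetic, with scale factors that grow at every iteration. STRIDE does not reproduce those integers. It approximates the iterate of (2), for which that recursion is a substitute, in a field with $\log q=\tilde O(1)$.

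## VI. Conclusion and Future Work

For normalized data and a final model of bounded norm, private logistic regression needs only polylogarithmic communication in the number of iterations. An honest majority of the active users suffices. We do not know whether the dependence on $R$, or the exponent $3/4$ for unrestricted models, is optimal. Reducing the logarithmic factors and handling active adversaries are also open.

## Appendix A. Coded Operations

We prove Lemma 1. Put $\kappa=K+T-1$ and $n_0=N-S-T\ge(N-S)/2$. Let $C$ be the $n_0\times N$ matrix over $\mathbb F_q$ with entries $1/(i+j)$. It is a Cauchy matrix, so all of its square submatrices are invertible.

*Shared randomness.* Let $V$ be a linear space of tuples of polynomials. Each active user $j$ draws $v_j\in V$ uniformly and sends its value at $\alpha_i$ to user $i$. For silent users we put $v_j=0$. Applying $C$ locally gives $n_0$ elements of $V$, at a cost of $O(N)$ symbols per user. At least $n_0$ dealers are honest and active, so these elements are independent and uniform given the coalition's contributions.

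We generate two kinds of objects in this way:

- *blinders*, which are polynomials of degree less than $N-S$ that vanish at $\beta_1,\dots,\beta_K$;
- *mask pairs* $([z],[\Lambda z])$, where $\Lambda$ is the $K\times K$ identity or all-ones matrix.

The second component of an otherwise unused pair with the all-ones matrix implements (Z).

*Openings.* To open a polynomial of degree less than $N-S$, the users add a fresh blinder and send their values to a leader. The leader interpolates and reads the slot vector. It replies with evaluations of the encodings, of degree less than $K$, of $\tilde O(1)$ prescribed functions of that vector. Operation (O) is an opening whose reply is the value itself.

Leaders may be silent, so openings are retried. If $n$ openings are pending, list them cyclically in $N\lceil n/N\rceil$ positions and give each user $\lceil n/N\rceil$ positions to lead. Each opening occupies at most $2N\lceil n/N\rceil/n$ positions. The active leaders therefore complete at least $n(N-S)/(2N)$ distinct openings. Replies are deterministic, so duplicates agree. After $\tilde O(1)$ attempts, each costing $\tilde O(n+N)$ bits per user, all openings are complete.

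*Operation (P).* Local evaluation gives a polynomial of degree at most $2\kappa$, or $3\kappa$ in the cubic case, with the desired slot vector $a$. The users add $[z]$ from a fresh mask pair and open the sum. The leader returns an encoding of $\Lambda(a+z)$. Subtracting $[\Lambda z]$ gives $[\Lambda a]$.

Boolean gates are polynomials of degree at most two. So (P) evaluates, slot by slot, a Boolean circuit of size $s$ and depth $\tilde O(1)$ on encoded bits, with $\tilde O(s+N)$ bits per user.

*Bitwise masks.* Each active user draws a uniform vector in $\mathbb F_q^K$ and distributes a random encoding of each of its bit positions. The users then evaluate, slot by slot, a Boolean circuit for multiplication by $C$ modulo $q$, with zero inputs for silent users.

Since $C$ is a Hankel matrix, this multiplication can be read off from a product of polynomials, and hence from a product of two $\tilde O(N)$-bit integers. Integer multiplication has circuits of near-linear size and polylogarithmic depth [21]. The users thus obtain the encoded bits of $n_0$ independent uniform vectors with $\tilde O(N)$ bits each.

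*Operation (F).* For each argument $[a]$, the users take a fresh bitwise mask $z$, form $[z]$ linearly from its bits, and open $[a]+[z]$. The leader returns encodings of the bits of $a+z \bmod q$. A Boolean circuit subtracts $z$ and applies the function. Its output bits are recombined linearly. A batch of $n$ such operations costs $\tilde O(n+N)$ bits per user. □

## Appendix B. Information-Theoretic Privacy

Fix the data and the dropout pattern. We give the coalition every blinded polynomial that is opened, even when the leader is honest. All messages in an opening are functions of that polynomial. The enlarged view is then determined by:

1. the coalition's data and coins;
2. its evaluations of the polynomials dealt by honest users;
3. the opened polynomials.

**Dealt polynomials.** Any $T$ evaluations of a random encoding are uniform and independent of its slots. The blinders are independent of everything else. So item 2 has a fixed distribution and is independent of all slot values dealt by honest users.

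Condition on items 1 and 2. The slot values dealt by honest users for mask pairs and bitwise masks remain independent and uniform. By the Cauchy property, so are all extracted masks, including those that supply the rounding vector in (12).

**Opened polynomials.** Let $V_0$ be the space of polynomials of degree less than $N-S$ that vanish at every $\beta_l$ and at $\alpha_i$ for all $i\in\mathcal T$. Under the conditioning, the blinders dealt by honest users are independent and uniform on cosets of $V_0$. By the Cauchy property, the same holds for the extracted blinders.

Each blinder affects a single opened polynomial and no reply. Hence, given all slot values, each opened polynomial is independently uniform among the polynomials of degree less than $N-S$ with the right slots and the right values at the coalition's points. The coalition can compute these values from its earlier view. It therefore remains to simulate the opened slot vectors.

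**Opened slot vectors.** These are of three kinds.

First, an opening in (P), including those inside Boolean circuits, reveals $a+z$ for a fresh mask pair. The vector $a$ is a function of the data, the values dealt for bitwise masks, and the rounding vector. It does not depend on the mask pairs used in (P), because these cancel exactly. Given those three objects, the vectors opened in (P) are therefore independent and uniform.

Second, the initial opening in (F) reveals $a+z$ for a fresh bitwise mask. Here $a$ is a quantity of Stages 1–4, so it is a function of the data and the rounding vector only. Given these, the vectors of the second kind are independent and uniform. By the preceding paragraph, they are also independent of those of the first kind.

Third, (O) reveals $\widehat w$, which is a function of the data and the rounding vector.

The simulator samples the coalition's coins and item 2. It draws the slot vectors of the first two kinds uniformly, uses $\widehat w$ for the third kind, and samples each opened polynomial as described above. The sequence of operations is public and independent of the data. The simulation is therefore exact, even if the norm bound fails and values wrap around modulo $q$. □

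## Appendix C. Correctness

Write $\gamma(w)=\|\Phi(w)-w\|$. On $\mathbb R^d$, the Jacobians of both $\Phi$ and $w\mapsto w-\Phi(w)$ have norm at most one. Hence $\Phi$ is nonexpansive, and $\gamma$ is 1-Lipschitz and nonincreasing along trajectories. Also, $\gamma\le4$.

### A. Speed of the Iterates

*Lemma 2:* The claims of Remark 1 hold. If the norm bound holds, then $\gamma(w^{(t)})\le2R/t$ for $1\le t<J$.

*Proof:* Smoothness and convexity give, for all $w$ and $v$,

$$\mathcal F(\Phi(w))\le\mathcal F(w)-\frac{\gamma(w)^2}{2\eta}\le\mathcal F(v)+\frac{\|w-v\|^2-\|\Phi(w)-v\|^2}{2\eta}. \tag{14}$$

Summing over the first $s$ iterations and using that the loss decreases, we get

$$\|w^{(s)}-v\|^2+2\eta s\big(\mathcal F(w^{(s)})-\mathcal F(v)\big)\le\|v\|^2. \tag{15}$$

For Remark 1, take $s=J$ and three choices of $v$. These are $v=0$, where $\mathcal F(v)=\ln2$; $v=w^*$; and a margin-$\mu$ separator scaled to norm $\mu^{-1}\ln J$, where $\mathcal F(v)\le1/J$.

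Next take $v=w^{(J)}$ and $s=\lceil t/2\rceil$. By (14) and (15),

$$R^2\ge s\sum_{i=s}^t\gamma(w^{(i)})^2\ge\frac{t^2}4\gamma(w^{(t)})^2.\qquad\square$$

### B. Smoothness of the Iterates in Time

Fix $w\in\mathbb R^d$. Put $\gamma=\gamma(w)$, and define $A$, $B$ and $f$ by (8). Let $\mathcal B_\sigma=\{v\in\mathbb C^d:\|v-w\|\le\sigma\}$. The poles of $g$ have imaginary part at least $\pi$ in absolute value, so $\Phi$ is holomorphic near $\mathcal B_{1/8}$.

*Lemma 3:* Let $\sigma\le1/8$ and $v,v'\in\mathcal B_\sigma$. There is a diagonal matrix $E$, real if $v$ and $v'$ are real, such that

$$\Phi(v)-\Phi(v')=(I-A^\top EA)(v-v'),\qquad\|E-I\|\le2\sigma. \tag{16}$$

Consequently,

$$\|\Phi(v)-\Phi(v')\|^2\le\|v-v'\|^2-\tfrac{15}{16}\|A(v-v')\|^2. \tag{17}$$

*Proof:* Let $z$ be real and $|\zeta|\le1/8$. From $g'(z)=1/(4\cosh^2(z/2))$ we obtain

$$\frac{g'(z+\zeta)}{g'(z)}=\big(\cosh(\zeta/2)+\tanh(z/2)\sinh(\zeta/2)\big)^{-2}.$$

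The base is within $e^{|\zeta|/2}-1\le0.52|\zeta|$ of one, so the ratio is within $2|\zeta|$ of one. Now (16) holds with

$$E_{jj}=\frac1{g'(x_j^\top w)}\int_0^1g'\big(x_j^\top(v'+\theta(v-v'))\big)\,d\theta.$$

For $a=v-v'$, since $A$ is real and $\|A\|\le1$,

$$\|a-A^\top EAa\|^2\le\|a\|^2-2\operatorname{Re}\langle Aa,EAa\rangle+\|EAa\|^2=\|a\|^2-\|Aa\|^2+\|(E-I)Aa\|^2.$$

This gives (17). □

The next lemma shows that $n$ ordinary steps bring the step length down to $1/n$, even from a complex starting point.

*Lemma 4:* Let $v_0,\dots,v_n\in\mathcal B_{1/8}$ satisfy $v_{t+1}=\Phi(v_t)$, with $n\ge1$ and $n\gamma\le1/8$. Then $\|\Phi(v_n)-v_n\|\le1/n$.

*Proof:* Put $\sigma=1/8$, $a_t=v_t-w$ and $s_t=\Phi(v_t)-v_t$. Apply (17) to $v_t$ and $w$ to get

$$\|a_{t+1}\|^2\le\|a_t\|^2-\tfrac{15}{16}\|Aa_t\|^2+2\gamma\sigma+\gamma^2.$$

Summing and using $n\gamma\le\sigma$ gives $\sum_{t<n}\|Aa_t\|^2\le5\sigma^2$.

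Define

$$\Sigma_1=\sum_{t<n}(t+1)\|s_t\|^2,\qquad\Sigma_2=\sum_{t<n}(t+1)^2\|As_t\|^2.$$

Applied to $v_{t+1}$ and $v_t$, (17) gives $\|s_{t+1}\|^2\le\|s_t\|^2-\frac{15}{16}\|As_t\|^2$. Multiply by $(t+1)^2$ and sum over $t<n$ to obtain

$$n^2\|s_n\|^2+\tfrac{15}{16}\Sigma_2\le2\Sigma_1. \tag{18}$$

By (16), $s_t=\Phi(w)-w-A^\top E_tAa_t$ with $\|E_t\|\le5/4$. Taking the inner product with $s_t$ gives

$$\|s_t\|^2\le\gamma\|s_t\|+\tfrac54\|As_t\|\,\|Aa_t\|.$$

Multiply by $t+1$, sum, and use Cauchy–Schwarz and (18):

$$\Sigma_1\le n\gamma\sqrt{\Sigma_1}+\tfrac54\sigma\sqrt{5\Sigma_2}\le\sigma\Big(1+\tfrac54\sqrt{32/3}\Big)\sqrt{\Sigma_1}.$$

Hence $\sqrt{\Sigma_1}\le5.1\sigma$. By (18), $n\|s_n\|\le8\sigma=1$. □

Let $\Delta u_t=u_{t+1}-u_t$, where $u_t=\Phi^t(w)-w$.

*Lemma 5:* If $\ell\gamma\le1/16$, $k\ge1$ and $64k^2\le t\le\ell$, then

$$\|\Delta^ku_t\|\le\frac18\Big(\frac{64k^2}t\Big)^k.$$

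*Proof:* Put $n=\lfloor t/k\rfloor$, so that $n\ge t/(2k)\ge32k$. For $\theta\in\mathbb C$, let $\Psi_\theta(v)=v+\theta(\Phi(v)-v)$ be a gradient step of complex length. Insert $k$ such steps among the $t$ ordinary ones:

$$W(\theta_1,\dots,\theta_k)=\Psi_{\theta_k}\circ\Phi^n\circ\cdots\circ\Psi_{\theta_1}\circ\Phi^n\circ\Phi^{t-kn}(w).$$

Suppose that $|\theta_i|\le n/(16k)$ for all $i$. We show by induction along the composition that every intermediate point lies in $\mathcal B_{1/8}$.

By (17), an ordinary step from a point of that ball increases the distance to $w$ by at most $\gamma$. The $t$ ordinary steps contribute at most $1/16$ in all. Each inserted step follows $n$ ordinary steps inside the ball. By Lemma 4, it moves the point by at most $|\theta_i|/n\le1/(16k)$. The $k$ inserted steps thus contribute at most $1/16$ as well, which completes the induction.

So $W$ is holomorphic near this polydisc, and $\|W-w\|\le1/8$ on it. Since $\Psi_0$ is the identity and $\Psi_1=\Phi$, we have $W(\theta)=w+u_{t+\theta_1+\dots+\theta_k}$ for $\theta\in\{0,1\}^k$. Therefore

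$$\Delta^ku_t=\int_{[0,1]^k}\partial_1\cdots\partial_kW(\theta)\,d\theta.$$

Apply Cauchy's estimate in each variable, with radius $n/(16k)-1\ge n/(32k)\ge t/(64k^2)$. □

### C. Convergence of a Jump

*Lemma 6:* Let $k,\rho,\delta$ satisfy (6), and suppose that $2\le\ell\le J$ and $\ell\gamma\le\rho/4$. Let $U^0=0$, and let each $U^{i+1}_t$ be a real vector within $2^{-k}$ of $\mathcal G(U^i)_t$. Then $\|U^i_p\|\le\rho$ for all $i$ and $p$, and $\|U^k_\ell-u_\ell\|\le\delta$.

*Proof:* Use the norms $\|u\|_*=\max\{\|u\|,\sqrt\ell\,\|Au\|\}$ and $\|U\|_*=\max_p\|U_p\|_*$. Note that $\|u\|\le\|u\|_*\le\sqrt\ell\,\|u\|$. Put $U^*=(u_p)_{p\in\mathcal P}$.

*Contraction.* Let $U$ and $U'$ have all components of norm at most $\rho$. By (16), $f(U_p)-f(U'_p)=A^\top(I-E_p)A(U_p-U'_p)$ with $\|I-E_p\|\le2\rho$. Since $\sum_p|\pi_p(\tau)|\le2k$, it follows that

$$\mathcal G(U)_t-\mathcal G(U')_t=\sum_{\tau<t}B^{t-1-\tau}A^\top e_\tau,\qquad\|e_\tau\|\le\frac{4k\rho}{\sqrt\ell}\|U-U'\|_*.$$

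We have $\lambda(1-\lambda)^n\le1/(n+1)$ on $[0,1]$. Hence $\|B^nA^\top\|\le(n+1)^{-1/2}$ and $\|AB^nA^\top\|\le(n+1)^{-1}$. Over $n<\ell$, these bounds sum to at most $2\sqrt\ell$ and $1+\ln\ell$, respectively. Thus

$$\|\mathcal G(U)-\mathcal G(U')\|_*\le4k\rho(2+\ln J)\|U-U'\|_*=\tfrac12\|U-U'\|_*. \tag{19}$$

*Consistency.* Interpolation is exact on intervals with at most $k$ elements. Consider an interval that starts at $a$ and has $n>k$ elements. Then $n\le a/(400k)$, and so $a\ge400k^2$. For $0\le i\le n$, Newton's formula reads

$$u_{a+i}=\sum_{j<k}\binom ij\Delta^ju_a+\sum_{l=0}^{i-k}\binom{i-1-l}{k-1}\Delta^ku_{a+l}.$$

The first sum is a polynomial in $i$ of degree less than $k$. The weights in the second sum add up to $\binom ik\le(en/k)^k$. By Lemma 5, the second sum has norm at most $\frac18(64e\,nk/a)^k\le\frac182^{-k}$.

So $f(u_\tau)=u_{\tau+1}-Bu_\tau$ is within $\frac142^{-k}$ of a polynomial of degree less than $k$ on this interval. Its interpolation error is at most $\frac14(1+2k)2^{-k}\le k2^{-k}$. Comparing (9) with (10) gives

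$$\|\mathcal G(U^*)-U^*\|_*\le\ell^{3/2}k2^{-k}\le\delta/5. \tag{20}$$

*Initial error.* For $t\le\ell$ we have $\|u_t\|\le\ell\gamma$. By (16), $A^\top EAu_t=(\Phi(w)-w)-\Delta u_t$, where $E$ is real and $E\succeq\frac34I$. The right side has norm at most $2\gamma$. Taking the inner product with $u_t$ gives $\frac34\|Au_t\|^2\le2\ell\gamma^2$. Hence $\|U^*\|_*\le2\ell\gamma\le\rho/2$.

*Iteration.* Let $\varepsilon_i=\|U^i-U^*\|_*$, so that $\varepsilon_0\le\rho/2$. If $\varepsilon_i\le\rho/2$, then all components of $U^i$ have norm at most $\rho$. By (19) and (20),

$$\varepsilon_{i+1}\le\tfrac12\varepsilon_i+\tfrac15\delta+\sqrt J\,2^{-k}\le\tfrac12\varepsilon_i+\tfrac25\delta\le\rho/2.$$

By induction this holds for all $i$, and $\varepsilon_k\le2^{-k}+\frac45\delta\le\delta$. □

### D. Fixed-Point Evaluation

*Lemma 7:* There is a precision $b=\tilde O(1)$ with the following property. If $\|w\|\le4J+1$ and $\|U_p\|\le\rho$ for all $p$, then either method computes each $\mathcal G(U)_t$ to within $2^{-k}$. A single gradient step is computed to within $\delta$.

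*Proof:* Consider a computation with $\tilde O(1)$ layers. Suppose that each quantity is $g$ or $g'$ of an earlier one, or a sum of $2^{\tilde O(1)}$ terms, each a public coefficient times at most three earlier quantities. Suppose also that all exact quantities and coefficients are bounded by $2^{\tilde O(1)}$, with all these bounds independent of $b$.

As long as errors are at most one, a layer multiplies the largest error by $2^{\tilde O(1)}$ and adds $2^{\tilde O(1)-b}$. The final error, including the effect of rounding the data and the coefficients, is therefore $2^{\tilde O(1)-b}$.

This covers a gradient step, an evaluation of $f$, and a product $Bv$ with $v$ bounded. It also covers all of Method II. There, $\|B^n\|\le1$ and $\|G_{n,j}\|\le\ell^k$. The coefficients in (11) are at most $(2\ell)^k$. So are the $c_j$, because the Lagrange denominators are nonzero integers.

In Method I, $\|f(U_p)\|\le5$. The Chebyshev truncation contributes an error of at most $20|\mathcal P|\ell e^{-h^2/(2\ell)}$. Since $k\ge\log_2J$, this is below $2^{-k-1}$ for a suitable $h=O(\sqrt{k\ell})$.

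The recurrence in Method I has many layers, but it is stable. An error made at one step reaches a vector $j$ steps later multiplied by the Chebyshev polynomial of the second kind of degree $j$, evaluated at $B$. That matrix has norm at most $j+1$. By induction, the computed vectors stay bounded and have error $O(h^2)\,2^{\tilde O(1)-b}$. The coefficients that replace each $Q_{t,p}$ have total absolute value at most $2\ell$. So the rounding error is again $2^{\tilde O(1)-b}$.

Choose $b=\tilde O(1)$ large enough to meet the stated tolerances. Also require that $2^b$ exceed $4Nd/\epsilon$, all magnitudes, and all numbers of terms. Every integer formed in (P) is then a sum of at most $2^b$ terms of size at most $2^{8b}$, so nothing wraps around modulo $q$. □

### E. Proof of Theorem 2

We show by induction that $\|\widetilde w_i-w^{(t_i)}\|\le i\delta$. Suppose this holds for $i$. Then $\|\widetilde w_i\|\le4J+1$. If $\ell_i\ge2$, then Lemma 2, (7) and (6) give

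$$\ell_i\gamma(\widetilde w_i)\le\frac{\rho t_i}{16R}\cdot\frac{2R}{t_i}+J^2\delta\le\frac\rho4.$$

Lemmas 6 and 7, applied together along the $k$ iterations, show that $\widetilde w_{i+1}$ is within $\delta$ of $\Phi^{\ell_i}(\widetilde w_i)$. If $\ell_i=1$, Lemma 7 gives the same conclusion. Since $\Phi$ is nonexpansive, the induction goes through. Thus

$$\|\widetilde w-w^{(J)}\|\le J\delta\le\frac{\epsilon^2}{8d}.$$

The rounding (12) moves $\widetilde w$ by at most $\xi\sqrt d\le\epsilon/2$. This proves the first claim.

With the same $z$, the $j$-th coordinates of $\operatorname{Rnd}(\widetilde w,z)$ and $\operatorname{Rnd}(w^{(J)},z)$ differ only if $z_j/q$ lies, modulo one, in an interval of length $|\widetilde w_j-w^{(J)}_j|/\xi$. The probability that some coordinate differs is therefore at most

$$\frac{\sqrt d\,J\delta}{\xi}+\frac dq\le\frac\epsilon2+\frac\epsilon2=\epsilon.\qquad\square$$
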